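# The cost of Stute's condition in nonlinear censored regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

A smooth, bounded regression model with at least two parameters is considered, with a positive and randomly right censored response. Leurgans' synthetic data estimator requires the censoring time to be independent of the response and the covariates, whereas the Koul–Susarla–Van Ryzin estimator only needs Stute's weaker conditions. We determine what this weakening costs. For an arbitrary continuous integrable bound on the tail of the response, and a continuous censoring law with sufficient follow-up, the minimax rate under Stute's conditions is obtained up to constants. It is attained by least squares on recentred synthetic data, without tuning parameter. Relative to full independence, the required sample size is at most squared, and this loss can occur. In particular, when Leurgans' estimator is uniformly $\sqrt n$-consistent under independence, the minimax rate under Stute's conditions can be nearly $n^{-1/4}$ for infinitely many $n$, or nearly $n^{-(2+\sqrt2)/8}$ for all large $n$. Both exponents are sharp.

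**Key words:** Kaplan–Meier weights, minimax lower bound, nonlinear regression, right censoring, synthetic data.

**MSC 2020:** 62N02, 62J02, 62C20

## 1 Introduction

Suppose that a response $Y$ and covariates $X$ satisfy
$$E[Y\mid X]=f(\theta_0,X),\qquad \theta_0\in\Theta\subset\mathbb R^k,$$
with $f$ known. The data are $n$ independent copies of $(X,T,\delta)$, where $T=Y\wedge C$, $\delta=\mathbf 1_{\{Y\le C\}}$ and $C$ is a censoring time. Synthetic data methods apply least squares to a transformation of $(T,\delta)$. The two classical transformations are due to Koul, Susarla and Van Ryzin (1981), hereafter KSV, and to Leurgans (1987). The linear case was further studied by Zhou (1992). Delecroix, Lopez and Patilea (2006) proved asymptotic normality of both estimators in nonlinear models, under moment conditions that keep censoring light in the tail.

The two transformations rest on different assumptions. The KSV estimator, like the weighted estimator of Stute (1999), is valid under the identifiability conditions of Stute (1993, 1996). Leurgans' estimator needs $C$ to be independent of $(X,Y)$. In the simulations of Delecroix, Lopez and Patilea, Leurgans' estimator beats the other two, and the authors attribute its advantage over Stute's estimator to a better use of the censored observations. One may then ask whether some other estimator could do as well while assuming only Stute's conditions.

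We show that in general none can, and we measure the loss. We first obtain the minimax rate under Stute's conditions, over classes defined by a bound on the tail of $Y$. No regular variation and no light censoring is required. We then compare this rate with the one under full independence. Up to constants, $n^2$ observations in the larger model are always worth $n$ observations in the smaller one, and there are examples where essentially that many are needed.

Gerds et al. (2017) review the bias and efficiency of Kaplan–Meier integrals with covariates. Akritas (2000) proves a central limit theorem for univariate Kaplan–Meier integrals under a second moment condition. Khan and Tamer (2010) show that unbounded inverse weights can rule out regular $\sqrt n$ estimation and lead to tail-dependent rates. To our knowledge, neither the minimax rate considered here nor a difference in rate between the two censoring models has appeared before. Our lower bounds use the two-point method and its dual form, as in Donoho and Liu (1991) and Polyanskiy and Wu (2019). The additional ingredient is a coupling of $(X,Y,C)$ which satisfies Stute's conditions and makes the censored observations almost uninformative.

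Section 2 describes the models and the estimators. Section 3 gives finite sample bounds for Kaplan–Meier weights. The minimax rates are stated in section 4 and compared in section 5. Section 6 treats exponential tails and section 7 concludes. Proofs are in the appendix.

## 2 Model and estimators

We keep the labels of Delecroix, Lopez and Patilea (2006). Stute's conditions are

- I1. $Y$ and $C$ are independent,
- I2. $\mathbb P(Y\le C\mid X,Y)=\mathbb P(Y\le C\mid Y)$.

Both follow from

- I2′. $C$ and $(X,Y)$ are independent.

Fix a covariate law $\mu$, a censoring distribution function $G$, a number $y_0>0$, and a survival function $S$ which will bound the tail of $Y$. Write $\bar G=1-G$ and $\tau=\inf\{t:S(t)=0\}\le\infty$.

**Assumption 1** *i) $\Theta$ is a closed ball of positive radius in $\mathbb R^k$, with $k\ge2$.*

*ii) For some integer $m>1+k/2$, $f$ is $m$ times continuously differentiable in $\theta$, with derivatives bounded uniformly in $(\theta,x)$. Its values lie in a compact subset of $(0,y_0)$.*

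*iii) For some $\lambda>0$ and all $\theta,\theta'\in\Theta$, $\int\{f(\theta,x)-f(\theta',x)\}^2d\mu(x)\ge\lambda|\theta-\theta'|^2$.*

**Assumption 2** *$S$ and $G$ are continuous, $S(y_0)=1$, $\int_0^\infty S(t)\,dt<\infty$, $G(0)=0<G(y_0)$, and $\bar G>0$ on $[0,\tau)$.*

The condition $S(y_0)=1$ means that only the tail of $Y$ is restricted. A typical choice is $S(t)=\min(1,e^{y_0-t})$.

Let $\mathcal P$ be the set of laws of $(X,Y,C)$ such that

- $X\sim\mu$, $C\sim G$, and I1 and I2 hold;
- $Y$ is positive, has a continuous law, and $S_Y(t):=\mathbb P(Y>t)\le S(t)$ for all $t$;
- $E[Y\mid X]=f(\theta_0,X)$ for some $\theta_0\in\Theta$.

Let $\mathcal P'\subset\mathcal P$ consist of the laws that also satisfy I2′. Define the minimax error
$$R_n=\inf\Big\{r>0:\ \inf_{\tilde\theta}\ \sup_{P\in\mathcal P}P\big(|\tilde\theta-\theta_0|>r\big)\le\tfrac14\Big\},$$
where $\tilde\theta$ ranges over all estimators based on $n$ observations. Define $R_n'$ in the same way from $\mathcal P'$, so that $R_n'\le R_n$. The symbols $\lesssim$ and $\asymp$ refer to large $n$, with constants depending only on $\Theta,f,\mu,S,G$ and $y_0$.

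Let $N(t)=\#\{i:T_i\ge t\}$, and let
$$\Gamma(t)=\prod_{i:\,T_i\le t,\ \delta_i=0}\Big(1-\frac1{N(T_i)}\Big)$$
be the Kaplan–Meier estimator of $\bar G$. With $0/0=0$, put
$$w_i(t)=\frac{\mathbf 1_{\{T_i\ge t\}}}{n\Gamma(t-)},\qquad W_i=\delta_iw_i(T_i).$$
The KSV responses are $nW_iT_i$. Leurgans' responses are $n\int_0^\infty w_i(t)\,dt$, and they estimate $L(T_i)$, where
$$L(t)=\int_0^t\frac{ds}{\bar G(s)} .$$

We add a third transformation. Let $\omega_i=W_i$, except that the largest observation $T_{(n)}$ receives the weight $1/\{n\Gamma(T_{(n)}-)\}$ even if it is censored. Then $\sum_i\omega_i=1$. Define
$$\hat c=\frac{\sum_i\omega_i^2T_i}{\sum_i\omega_i^2},\qquad \hat Y_i=\hat c+nW_i(T_i-\hat c).\tag{2.1}$$
This is the KSV transformation with its origin moved to $\hat c$. Choosing such a constant by means of squared weights is a known variance reduction device in inverse probability weighting; see Khan and Ugander (2023).

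Let $\hat\theta_R$ minimize $\sum_i\{\hat Y_i-f(\theta,X_i)\}^2$ over $\Theta$, and let $\hat\theta_L$ be the corresponding minimizer for Leurgans' responses. Neither estimator uses $S$, $G$ or $\mu$.

## 3 Moment bounds for Kaplan–Meier weights

Asymptotic i.i.d. representations are not suited to heavy censoring or to uniform statements, so we use finite sample inequalities. They come from the redistribution description of Efron (1967): a censored subject shares its weight equally among the subjects still at risk. The first moment bound below is classical; see Mauro (1985).

**Lemma 1** *Let Assumption 2 and I2′ hold, and let $Y$ be positive with a continuous law and $S_Y\le S$.*

*i) Conditionally on $(X_j,Y_j)_{j\le n}$, for $t\le Y_i$,*
$$E[w_i(t)]\le\frac1n,\qquad E[w_i(t)^2]\le\frac{2}{n^2\bar G(t)}.$$

*ii) Fix $t^*<\tau$. Let $A_i=A(X_i,Y_i;\cdot)$ be a measure on $[0,Y_i\wedge t^*]$, with values in a separable Hilbert space and uniformly bounded total variation. Put $\psi_i(s)=A_i((s,\infty))$. Then*
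$$E\Big|\sum_i\int w_i\,dA_i-\frac1n\sum_iA_i([0,\infty))\Big|^2\le\frac{18}n\int E|\psi_1(s)|^2\,\frac{dG(s)}{\bar G(s)^2}.$$

Under I1 and I2, the law of $(T,\delta,\delta X)$ is the same as if $C$ were independent of $(X,Y)$. Moreover $W_i=w_i(Y_i)$. Hence the following bounds hold on all of $\mathcal P$, where $\phi_i=\phi(X_i,T_i)$ and $\phi=\phi(X,Y)$:
$$E\sum_iW_i|\phi_i|\le E|\phi|,\qquad E\sum_iW_i^2|\phi_i|^2\le\frac2nE\frac{|\phi|^2}{\bar G(Y)}.\tag{3.1}$$
If $\phi(x,y)$ is bounded and vanishes for $y>t^*$, taking for $A_i$ the mass $\phi(X_i,Y_i)$ at $Y_i$ also gives
$$E\Big|\sum_iW_i\phi_i-E\phi\Big|\le6\Big(\frac1nE\frac{|\phi|^2}{\bar G(Y)}\Big)^{1/2}.\tag{3.2}$$

## 4 Minimax rates

Let $V$ have survival function $S$. For $n\ge2$, define
$$t_n=\min\{t:S(t)\bar G(t)=1/n\},\qquad V_n=V\wedge t_n,\qquad I_n=\int_{t_n}^\infty S(t)\,dt .$$
Then $t_n\uparrow\tau$, and on average at most one observation exceeds $t_n$. For $0\le y<\tau$ and $c\in\mathbb R$, put
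$$D(y,c)=\max_{0\le s\le y}\frac{|s-c|}{\bar G(s)^{1/2}},\qquad \xi(y)=D(y,y).$$
Both functions are nondecreasing in $y$. With $\|\cdot\|_2$ the $L^2$ norm of a random variable, set
$$b_n=\inf_{c\in\mathbb R}\frac{\|D(V_n,c)\|_2}{\sqrt n}+I_n,\qquad a_n=\frac{\|\xi(V_n)\|_2}{\sqrt n}+I_n,\qquad \bar a_n=\Big(\frac1n\int_0^{t_n}LS\,dt\Big)^{1/2}+I_n .$$
In $b_n$ a single centre $c$ must serve for all values of the response. In $a_n$ the centre moves with the response.

**Theorem 2** *Under Assumptions 1 and 2, $R_n\asymp b_n$, and $\hat\theta_R-\theta_0=O_P(b_n)$ uniformly over $\mathcal P$.*

The lower bound compares two laws with the same distribution of $X$ and the same joint distribution of $(Y,C)$. It therefore persists when these distributions are revealed to the statistician. The next result provides the benchmark under full independence.

**Theorem 3** *Under Assumptions 1 and 2, $a_n\lesssim R_n'\lesssim\bar a_n$, and $\hat\theta_L-\theta_0=O_P(\bar a_n)$ uniformly over $\mathcal P'$. If $S$ is convex on $[y_1,\infty)$ for some $y_1<\tau$, then $a_n\asymp\bar a_n$, so that $\hat\theta_L$ attains the minimax rate on $\mathcal P'$.*

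**Corollary 4** *Let Assumptions 1 and 2 hold.*

*i) If*
$$\int_0^\tau L(t)S(t)\,dt<\infty,\tag{4.1}$$
*then $\hat\theta_L-\theta_0=O_P(n^{-1/2})$ uniformly over $\mathcal P'$. Under the convexity condition of Theorem 3, (4.1) is also necessary for $R_n'=O(n^{-1/2})$.*

*ii) If $\tau=\infty$, then $R_n=O(n^{-1/2})$ if and only if $E[V^2/\bar G(V)]<\infty$.*

For a response with survival function $S$ and known $G$, the second moments of the Leurgans and KSV responses are $2\int LS\,dt$ and $E[V^2/\bar G(V)]$. These are the two moments in Assumption 2 of Delecroix, Lopez and Patilea (2006). Under the conditions of the corollary, each of them marks the boundary of $\sqrt n$ estimation in one of the two models.

## 5 The gap between the two models

Let $\rho=S/\bar G$, and let
$$v_n=\max_{0\le s_1\le s_2\le s_3\le t_n}\log\frac{\rho(s_1)\wedge\rho(s_3)}{\rho(s_2)}$$
be the depth of the deepest valley of $\log\rho$ on $[0,t_n]$.

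**Theorem 5** *Under Assumptions 1 and 2,*

*i) $R_{n^2}\lesssim R_n'$;*

*ii) $R_n\lesssim(\log n)^{3/2}e^{v_n/2}R_n'$;*

*iii) if $R_n'=O(n^{-1/2})$, then*
$$R_n=O(n^{-1/4})\qquad\text{and}\qquad\liminf_{n\to\infty}\frac{\log R_n}{\log n}\le-\frac{2+\sqrt2}8 .$$

By ii), the loss is at most a power of $\log n$ when $S/\bar G$ is monotone or unimodal. It can be polynomial when periods of failures alternate with periods of censoring, and then neither exponent in iii) can be improved.

**Theorem 6** *Let Assumption 1 hold.*

*i) For every positive sequence $\varepsilon_n\to0$, there is a pair $(S,G)$ satisfying Assumption 2 and (4.1) such that*
$$\limsup_{n\to\infty}\frac{R_n}{\varepsilon_nn^{-1/4}}=\infty .$$

*ii) There is a pair $(S,G)$ satisfying Assumption 2 and (4.1) such that*
$$R_n\gtrsim\frac{n^{-(2+\sqrt2)/8}}{\log\log n}.$$

*In both cases Leurgans' estimator is $\sqrt n$-consistent uniformly over $\mathcal P'$.*

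The pairs $(S,G)$ in this theorem do not depend on $n$.

## 6 Examples

Take $S(t)=\min(1,e^{y_0-t})$. Theorems 2 and 3 give the following orders.

| Censoring law | $R_n'$ (independence) | $R_n$ (Stute's conditions) |
|---|---|---|
| Exponential, rate $\beta<1$ | $n^{-1/2}$ | $n^{-1/2}$ |
| Gamma, shape 3 and rate 1 | $n^{-1/2}$ | $n^{-1/2}(\log n)^{1/2}$ |
| Exponential, rate 1 | $n^{-1/2}(\log n)^{1/2}$ | $n^{-1/2}(\log n)^{3/2}$ |
| Exponential, rate $\beta>1$ | $n^{-1/(1+\beta)}$ | $n^{-1/(1+\beta)}$ |

The first row follows from Corollary 4.

In the next two rows, $\bar G(t)$ is of order $(1+t)^pe^{-t}$, with $p=2$ and $p=0$. Then $t_n\asymp\log n$, $I_n=O(n^{-1/2})$, and $L(t)S(t)$ is of order $t^{-p}$, which gives $\bar a_n$. The choice $c=0$ gives $nb_n^2\lesssim t_n^{3-p}$. The reverse bound holds because $\int_{t_n/2}^{t_n}(t-c)^2t^{-p}dt\gtrsim t_n^{3-p}$ uniformly in $c$.

In the last row, $I_n\asymp n^{-1/(1+\beta)}$. The bound $D(y,t_n)^2\lesssim(1+t_n-y)^2e^{\beta y}$ for $y\le t_n$ then gives $b_n\lesssim I_n$.

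The central limit theorem of Delecroix, Lopez and Patilea requires $E[Y\{S_Y(Y)\bar G(Y)\}^{-1/2-\varepsilon}]<\infty$ for some $\varepsilon>0$. When $S_Y$ is of the order of $S$, this holds only in the first row.

## 7 Conclusion

Stute's conditions and full independence give the same law to $(T,\delta,\delta X)$, yet they can lead to different minimax rates. Over the classes studied here, recentring the KSV responses achieves the best rate available under Stute's conditions. Any further gain in rate by Leurgans' estimator is due to its stronger assumption, and is worth at most a squaring of the sample size.

Our results concern rates and do not give limit laws or exact constants. We also ask for more derivatives of $f$ than Delecroix, Lopez and Patilea do. These are used only in Lemma A.1.

## A Appendix

**Proof of Lemma 1.** Condition on all the $(X_j,Y_j)$. Each subject at risk is then censored with hazard $d\Lambda=dG/\bar G$.

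i) Condition further on $C_i\ge t$, an event of probability $\bar G(t)$. For $s<t$, let $r$ be the current number of other subjects at risk. Censorings occur at rate $r\,d\Lambda$. Each one lowers $r$ by one and multiplies $1/\Gamma$ by $(r+1)/r$. Since $d\bar G=-\bar G\,d\Lambda$, the process $\bar G/\Gamma$ is a supermartingale, and the first bound follows.

Next consider
$$U=\Big(\frac{\bar G}{\Gamma}\Big)^2\,\frac{r+1}{r+2}.$$
A censoring multiplies $U$ by $(r+2)/r$. For $r\ge1$ its drift is therefore $U\{r(2/r)-2\}\,d\Lambda=0$, and for $r=0$ the drift is nonpositive. Failures lower $r$ and hence $U$. Thus $U$ is a supermartingale. As $(r+1)/(r+2)\in[1/2,1)$, the conditional mean of $\{\bar G(t)/\Gamma(t-)\}^2$ is at most 2. This gives the second bound.

ii) Put
$$M(s)=\sum_i\Big\{\int_{[0,s]}w_i\,dA_i+w_i(s+)\psi_i(s)\Big\}.$$
The quantity to be bounded is $M(\infty)-M(0)$. Since $\psi_i(Y_i)=0$, the process $M$ changes only at censoring times.

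Suppose that subject $j$ is censored at $s$, when $N$ subjects are at risk with common weight $w$. If $N\ge2$, the jump of $M$ is
$$\frac{N}{N-1}\,w\,\{\bar\psi(s)-\psi_j(s)\},$$
where $\bar\psi$ is the average over the risk set. These possible jumps sum to zero over $j$, so the jumps with $N\ge2$ form a martingale. Its second moment is at most $4B$, where
$$B=E\int\sum_jw_j(s)^2|\psi_j(s)|^2d\Lambda(s).$$
There is at most one jump with $N=1$. It equals $-w\psi_j(s)$ and has second moment at most $B$. Hence $E|M(\infty)-M(0)|^2\le9B$. Apply i) and remove the conditioning. ■

Let $\mathcal H$ be the Sobolev space of order $m$ on the interior of $\Theta$. It embeds continuously in $C^1(\Theta)$. Put $g(x)=f(\cdot,x)\in\mathcal H$, and scale the norm so that $|g|\le1$. Write $P_n$ for the empirical mean.

**Lemma A.1** *Let $\hat\theta$ be the least squares estimator computed from arbitrary responses $\hat Y_i$. Outside an event whose probability tends to zero uniformly over $\mathcal P$,*
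$$|\hat\theta-\theta_0|\lesssim\big|P_n\hat Yg-E[Yg(X)]\big|+O_P(n^{-1/2}),$$
*where the last term is uniform over $\mathcal P$.*

**Proof.** Write $f_\theta=f(\theta,\cdot)$. Then $f_\theta-f_{\theta'}=(\theta-\theta')^\top J_{\theta,\theta'}$, where the averaged gradient $J_{\theta,\theta'}$ is bounded and Lipschitz in $(\theta,\theta')$. Apply the uniform law of large numbers to $JJ^\top$. With probability tending to one,
$$P_n(f_\theta-f_{\theta'})^2\ge\tfrac\lambda2|\theta-\theta'|^2\quad\text{for all }\theta,\theta'.$$
This probability depends only on $\mu$.

Let $Z_n=P_n(\hat Y-f_{\theta_0})g\in\mathcal H$. The definition of $\hat\theta$ and the embedding give
$$P_n(f_{\hat\theta}-f_{\theta_0})^2\le2\{Z_n(\hat\theta)-Z_n(\theta_0)\}\lesssim|Z_n|\,|\hat\theta-\theta_0|.$$
Finally, $P_nf_{\theta_0}g$ is a mean of bounded i.i.d. vectors with expectation $E[Yg(X)]$. ■

The sequences $a_n$, $\bar a_n$ and $b_n$ are all $\gtrsim n^{-1/2}$, because $V_n\ge y_0$ for large $n$. We shall often use that, by monotonicity,
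$$S(y)D(y,c)^2\le\|D(V_n,c)\|_2^2,\qquad S(y)\xi(y)^2\le\|\xi(V_n)\|_2^2\qquad(y\le t_n).\tag{A.1}$$

**Proof of Theorem 2, upper bound.** Choose a nonrandom $c$ such that $\beta:=n^{-1/2}\|D(V_n,c)\|_2+I_n\le2b_n$. By (A.1), $|t_n-c|S(t_n)+I_n\le\beta$. Since $S_Y\le S$, we obtain
$$c^2\le n\beta^2,\qquad E\frac{(Y-c)^2\mathbf 1_{\{Y\le t_n\}}}{\bar G(Y)}\le n\beta^2,\qquad E|Y-c|\mathbf 1_{\{Y>t_n\}}\le\beta.\tag{A.2}$$
For the responses (2.1), we have $P_n\hat Yg-E[Yg(X)]=e+(\hat c-c)\Delta$, where
$$e=\sum_iW_i(T_i-c)g(X_i)-E[(Y-c)g(X)]+c\{P_ng-Eg(X)\},$$
$$\Delta=P_ng-\sum_iW_ig(X_i).$$
Splitting at $t_n$ and using (3.1), (3.2) and (A.2) gives $E|e|\le9\beta$. Put $\hat\sigma^2=\sum_i\omega_i^2$. By Lemma A.1, it suffices to show that, uniformly over $\mathcal P$,
$$|\hat c-c|\,\hat\sigma=O_P(\beta)\qquad\text{and}\qquad|\Delta|=O_P(\hat\sigma).$$
We use Theorem 3.2.1 of Gill (1980): for $K>1$, with probability at least $1-1/K$, a Kaplan–Meier survival curve is at most $K$ times the true one throughout $[0,T_{(n)}]$. This applies both to $Y$ and to $C$.

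*The order of $\hat c-c$.* Let $\omega_{(n)}$ be the weight of $T_{(n)}$. By Jensen's inequality, $(\hat c-c)^2\hat\sigma^2\le\sum_i\omega_i^2(T_i-c)^2$. Hence
$$|\hat c-c|\hat\sigma\le\Big\{\sum_{T_i\le t_n}W_i^2(T_i-c)^2\Big\}^{1/2}+\sum_{T_i>t_n}W_i|T_i-c|+\omega_{(n)}|T_{(n)}-c|.$$
By (3.1) and (A.2), the first two terms have means at most $\sqrt2\beta$ and $\beta$.

The weight $\omega_{(n)}$ is the Kaplan–Meier estimate of $S_Y$ just before $T_{(n)}$, so it is $O_P(S_Y(T_{(n)}))$. If $t>t_n$, then $S_Y(t)|t-c|\le|t_n-c|S(t_n)+I_n\le\beta$. If $t\le t_n$, then (A.1) gives
$$S_Y(t)^2(t-c)^2\le n\beta^2S_Y(t)\bar G(t).$$
Since $E[(S_Y\bar G)(T_{(n)})]=1/(n+1)$, the third term is also $O_P(\beta)$.

*The order of $\Delta$.* Fix $K>1$. For $n>K$, choose $u$ with $S_Y(u)\bar G(u)=K/n$, and put
$$s=S_Y(u),\qquad \nu^2=\frac1nE\frac{\mathbf 1_{\{Y\le u\}}}{\bar G(Y)}.$$
Splitting at $u$ gives $E|\Delta|\le n^{-1/2}+6\nu+2s$. Also $\hat\sigma\ge n^{-1/2}$, because $\sum_i\omega_i=1$. It remains to bound $s$ and $\nu$ by multiples of $\hat\sigma$.

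With probability at least $1-5/K$, we have both $K/2\le N(u)\le3K/2$ and $\Gamma\le K\bar G$ on $[0,T_{(n)}]$. On this event,
$$(3K/2)^{1/2}\hat\sigma\ge\sum_{T_i\ge u}\omega_i=\frac{N(u)}{n\Gamma(u-)}\ge\frac{s}{2K}.$$
This also bounds $\nu$ if $\nu\le s$.

Otherwise, let $\zeta_i=\delta_i\mathbf 1_{\{T_i\le u\}}/\{n\bar G(T_i)\}^2$. Then $E\sum_i\zeta_i=\nu^2$ and $0\le\zeta_i\le(s/K)^2\le(\nu/K)^2$. By Chebyshev's inequality, $\sum_i\zeta_i\ge\nu^2/2$ with probability at least $1-4/K^2$. On the previous event, $\hat\sigma^2\ge K^{-2}\sum_i\zeta_i$.

Thus, with probability at least $1-9/K$, the sum $s+\nu$ is at most $\hat\sigma$ times a constant depending only on $K$. Since $K$ is arbitrary, $|\Delta|=O_P(\hat\sigma)$. ■

For the lower bound, fix $y_*<y_0$ with $\gamma:=G(y_*)>0$.

**Lemma A.2** *For large $n$ there is a random pair $(Z,h)$ such that $Z>y_*$ has a continuous law with $\mathbb P(Z>t)\le S(t)$, and*
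$$|h|\le1,\qquad Eh=0,\qquad E[h^2\bar G(Z)]\le2/n,\qquad E[hZ]\gtrsim b_n .$$

**Proof.** Call $(Z,h)$ admissible if $Z\ge y_0$, $\mathbb P(Z>t)\le S(t)$ for all $t$, $|h|\le1$ and $E[h^2\bar G(Z)]\le1/n$. Let $\mathcal K$ be the set of points $(Eh,E[hZ])$ obtained from admissible pairs. It is bounded, and it is convex because admissibility is preserved by mixing. Taking $h=\pm n^{-1/2}$ shows that its first projection contains a neighbourhood of zero.

The concave function $\varphi(x)=\sup\{z:(x,z)\in\mathcal K\}$ therefore has a supergradient $c$ at zero. That is,
$$E[h(Z-c)]\le\varphi(0)\quad\text{for every admissible pair.}\tag{A.3}$$

Define $D_0(y)$ as $D(y,c)$, but with the maximum restricted to $[y_0,y]$, and let $B=\|D_0(V_n)\|_2$. Fix $y'\in(y_0,\tau)$. Once $t_n\ge y'$, we have $B\ge S(y')^{1/2}(y'-y_0)/2$. Moreover $D(y,c)\le D_0(y)+y_0\bar G(y_0)^{-1/2}$. Hence $\|D(V_n,c)\|_2\lesssim B$, uniformly in $c$.

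First let $Z\in[y_0,V_n]$ be the smallest point attaining $D_0(V_n)$, and put
$$h=\frac{Z-c}{\sqrt n\,B\,\bar G(Z)}.$$
Since $B^2\ge S(t_n)D_0(t_n)^2$, we have $h^2\le1/\{nS(t_n)\bar G(t_n)\}=1$. Also $E[h^2\bar G(Z)]=1/n$. The pair is admissible, and (A.3) gives $\varphi(0)\ge B/\sqrt n$.

Next let $Z=V$ and $h=\mathbf 1_{\{V>t_n\}}\operatorname{sign}(V-c)$. This pair is admissible, and it gives
$$\varphi(0)\ge I_n-|t_n-c|S(t_n)\ge I_n-B/\sqrt n .$$
Together, the two bounds yield $3\varphi(0)\ge B/\sqrt n+I_n\gtrsim b_n$.

Choose an admissible pair with $Eh=0$ and $E[hZ]\ge\varphi(0)/2$. Multiply $Z$ by an independent uniform variable on $[1-\eta,1]$. This makes its law continuous and preserves the tail bound. By continuity of $G$, the other requirements hold when $\eta$ is small enough. ■

**Proof of Theorem 2, lower bound.** Take $(Z,h)$ from Lemma A.2, and let $\varpi=E[hZ]\le EV$. We shall build two laws as mixtures of a bulk component and a tail component.

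*The parameters.* Let $\theta^\circ$ be the centre of $\Theta$, and let $r=\kappa\varpi$ for a small constant $\kappa>0$. The map
$$z\mapsto\int\{f(\theta^\circ+rz,x)-f(\theta^\circ-rz,x)\}\,d\mu(x)$$
is odd and continuous on the unit sphere, which is connected since $k\ge2$. It therefore vanishes at some $z$. Put $\theta_\pm=\theta^\circ\pm rz$ and $\bar f=(f_{\theta_+}+f_{\theta_-})/2$.

By Assumption 1 ii), there are constants $\pi\in(0,1)$ and $\eta_0>0$ such that
$$\frac{\bar f(x)-\pi y}{1-\pi}\in[\eta_0,y_0-\eta_0]\quad\text{for all }x\text{ and all }y\in[0,EV].\tag{A.4}$$
Let $u=(f_{\theta_+}-f_{\theta_-})/(2\pi\varpi)$. Then $\int u\,d\mu=0$ and $\|u\|_\infty\lesssim\kappa$. Take $\kappa$ small enough that $\|u\|_\infty\le\gamma$.

*The bulk component.* This has probability $1-\pi$. Let $X\sim\mu$, and let $Y$ be $\{\bar f(X)-\pi EZ\}/(1-\pi)$ plus an independent uniform error on $(-\eta_0,\eta_0)$. Let $C\sim G$ be independent of both.

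*The tail component.* This has probability $\pi$. Let $(X,(Y,h),C)$ have density $1\pm u(x)hJ(y,t)$ with respect to $\mu\otimes\mathcal L(Z,h)\otimes G$, where $t$ denotes the value of $C$ and
$$J(y,t)=\mathbf 1_{\{t\ge y\}}+\frac{G(y)}\gamma\mathbf 1_{\{t\le y_*\}} .$$
For $y>y_*$ we have $0\le J\le1/\gamma$, so the density is nonnegative. Moreover
$$\int_{t\ge y}J(y,t)\,dG(t)=\bar G(y),\qquad\int_{t<y}J(y,t)\,dG(t)=G(y).\tag{A.5}$$
Call the resulting mixtures $P_\pm$.

*The laws belong to $\mathcal P$.* Consider the tail component. Integrating out $x$ shows that $(Y,C)\sim\mathcal L(Z)\otimes G$. By (A.5), $(X,Y,h)$ has density $1\pm uh$, and $\mathbb P(C\ge Y\mid X,Y,h)=\bar G(Y)$. Since $Eh=0$, we also get $X\sim\mu$ and $E[Y\mid X]=EZ\pm\varpi u(X)$.

Thus, in both components, $X\sim\mu$, the variable $C\sim G$ is independent of $Y$, and $\mathbb P(\delta=1\mid X,Y)=\bar G(Y)$. These properties pass to the mixtures, which therefore satisfy I1 and I2. The regression function of $P_\pm$ is $\bar f\pm\pi\varpi u=f_{\theta_\pm}$. Finally $S_Y\le S$, because the bulk lies in $(0,y_0)$.

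*The laws are hard to distinguish.* Give the observer the component label, and also $h$ when an observation from the tail component is uncensored. Let $Q_\pm$ be the laws of this enlarged observation, and let $Q_0$ be the law obtained with $u=0$. Then $dQ_\pm/dQ_0=1\pm\ell$, where $\ell=0$ on the bulk. On the tail component,
$$\ell=u(X)\Big\{\delta h+(1-\delta)\mathbf 1_{\{T\le y_*\}}\frac{E[hG(Z)]}\gamma\Big\}.$$
Because $Eh=0$,
$$(E[hG(Z)])^2=(E[h\bar G(Z)])^2\le E[h^2\bar G(Z)]\le2/n .$$
Hence $E_{Q_0}\ell^2\le2(1+1/\gamma)\|u\|_\infty^2/n$. The total variation distance between the $n$-fold products of $Q_+$ and $Q_-$ is at most $\{(1+E_{Q_0}\ell^2)^n-1\}^{1/2}$. This is below $1/2$ when $\kappa$ is small.

For $r'<r$, the closed balls of radius $r'$ around $\theta_\pm$ are disjoint. For any estimator, the two error probabilities therefore add up to at least one minus that distance, which exceeds $1/2$. So $R_n\ge r\gtrsim b_n$. ■

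**Proof of Theorem 3.** *Upper bound.* Apply Lemma 1 ii) to $A_i(dt)=g(X_i)\mathbf 1_{\{t<Y_i\wedge t_n\}}dt$, and Lemma 1 i) to the part of Leurgans' integral beyond $t_n$. Integration by parts gives
$$y^2+\int_0^y(y-s)^2\frac{dG(s)}{\bar G(s)^2}=2\int_0^yL(t)\,dt .$$
At $y=Y\wedge t_n$, the right side has mean at most $2\int_0^{t_n}LS\,dt$. Hence Leurgans' responses satisfy $E|P_n\hat Yg-E[Yg(X)]|\lesssim\bar a_n$, and Lemma A.1 applies.

*Lower bound.* Define $\xi_0(y)$ as $\xi(y)$, with the maximum restricted to $[y_0,y]$, and let $B=\|\xi_0(V_n)\|_2$. As in Lemma A.2, $\|\xi(V_n)\|_2\lesssim B$. Consider two triples $(Z_0,Z_1,h)$:

- $Z_1=V_n$, $Z_0$ is the smallest point attaining $\xi_0(V_n)$, and $h=(Z_1-Z_0)/\{\sqrt nB\bar G(Z_0)\}$;
- $Z_1=V$, $Z_0=V_n$ and $h=\mathbf 1_{\{V>t_n\}}$.

As before, both satisfy $y_0\le Z_0\le Z_1\le V$, $0\le h\le1$ and $E[h^2\bar G(Z_0)]\le1/n$. The values of $\varpi=E[h(Z_1-Z_0)]$ are $B/\sqrt n$ and $I_n$. Keep the triple with the larger value, and multiply $Z_0$ and $Z_1$ by a common independent uniform factor on $[1-\eta,1]$. For small $\eta$, their laws are continuous, $E[h^2\bar G(Z_0)]\le2/n$ and $\varpi\gtrsim a_n$.

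Define $\theta_\pm$, $\pi$ and the bulk as in the preceding proof, with $E(Z_0+Z_1)/2$ in place of $EZ$. Put $u=(f_{\theta_+}-f_{\theta_-})/(\pi\varpi)$. In the tail component, take $X$, $C$ and the triple independent. Toss a coin and set $Y=Z_1$ with probability $\{1\pm u(X)h\}/2$, and $Y=Z_0$ otherwise. The mixtures lie in $\mathcal P'$ and have parameters $\theta_\pm$.

Reveal the component label, the triple and $C$. Reveal the coin only when $C\ge Z_0$. This determines the data, since $C<Z_0$ implies $(T,\delta)=(C,0)$. The chi-square divergence from the law with $u=0$ is at most $\|u\|_\infty^2E[h^2\bar G(Z_0)]\le2\|u\|_\infty^2/n$. As above, $R_n'\gtrsim a_n$.

*Convex tails.* Let $I(s)=\int_s^{t_n}S\,dt$, so that $\int_0^{t_n}LS\,dt=\int_0^{t_n}I/\bar G\,ds$. The part over $[0,y_1]$ is bounded. Let $p$ be minus the right derivative of $S$, which is positive and nonincreasing on $(y_1,\tau)$. For large $n$ there is $t'>y_1$ with $S(t')=2S(t_n)$.

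For $y_1<s\le t'$, we have $I(s)\ge\{S(s)^2-S(t_n)^2\}/\{2p(s)\}\ge3S(s)^2/\{8p(s)\}$. Also
$$\frac{I(s)}{S(s)\bar G(s)^{1/2}}=E\Big[\frac{V_n-s}{\bar G(s)^{1/2}}\,\Big|\,V>s\Big]\le E[\xi(V_n)\mid V>s].$$
Hardy's inequality then yields
$$\int_{y_1}^{t'}\frac I{\bar G}\,ds\le\frac83\int_{y_1}^{t'}\big(E[\xi(V_n)\mid V>s]\big)^2p(s)\,ds\le\frac{32}3\|\xi(V_n)\|_2^2 .$$
Finally, $t_n-t'\le S(t_n)/p(t_n)$ and $I_n\ge S(t_n)^2/\{2p(t_n)\}$. Therefore
$$\int_{t'}^{t_n}\frac I{\bar G}\,ds\le2n(t_n-t')^2S(t_n)^2\le8nI_n^2 .$$
Thus $\bar a_n\lesssim a_n$. ■

**Proof of Corollary 4.** i) For $t>t_n$ we have $t-t_n\le\bar G(t_n)L(t)$. Hence
$$I_n^2\le S(t_n)E(V-t_n)_+^2\le\frac2n\int_0^\tau LS\,dt .$$
So $\bar a_n=O(n^{-1/2})$ is equivalent to (4.1), and Theorem 3 applies.

ii) We have $D(y,0)^2=y^2/\bar G(y)$, and $I_n^2\le n^{-1}E[V^2/\bar G(V)]$ by the Cauchy–Schwarz inequality. This proves sufficiency. Conversely, suppose that $\|D(V_n,c_n)\|_2$ is bounded. Since $D(y,c)\ge|c|$, a subsequence of $c_n$ converges to some $c$. Fatou's lemma gives $E[(V-c)^2/\bar G(V)]<\infty$. As $\bar G$ is bounded away from zero on compact sets, the claim follows. ■

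The next lemma uses a recurrence argument familiar from the linear search problem; see Baeza-Yates, Culberson and Rawlins (1993).

**Lemma A.3** *Let $r$ be 1-Lipschitz on $[0,\infty)$, and let*
$$v(w)=\max_{0\le w_1\le w_2\le w_3\le w}\big[\min\{r(w_1),r(w_3)\}-r(w_2)\big].$$
*Then $\liminf_{w\to\infty}v(w)/w\le1/(4+2\sqrt2)$.*

**Proof.** Put
$$Q(w)=\max_{[0,w]}r-r(w),\qquad Z(w)=\max_{[0,w]}Q-Q(w),\qquad\bar v(w)=\max_{[0,w]}Z .$$
The functions $Q$ and $Z$ are nonnegative and 1-Lipschitz, and they vanish at zero.

Let $w_1\le w_2\le w_3$. If the running maximum of $r$ is constant on $[w_2,w_3]$, then $Q(w_2)-Q(w_3)=r(w_3)-r(w_2)$. Otherwise $Q$ falls within this interval from $Q(w_2)\ge r(w_1)-r(w_2)$ to zero. Hence $v\le\bar v$.

Suppose that the lemma fails. Then for some $K\in(2,4+2\sqrt2)$, we have $\bar v(w)\ge w/K$ for all large $w$. In particular $Q$ is unbounded, so every excursion of $Z$ from zero ends.

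Take the first excursion of height at least one, then the next excursion of strictly larger height, and so on. Denote their starting times by $p_j$ and their heights by $d_j$, and let $\sigma_j=d_1+\dots+d_j$. Since $Q\ge0$, we have $Q(p_j)\ge d_j$. The function $w-Q(w)$ is nondecreasing, and it gains at least $2d_i$ while $Q$ falls by $d_i$ in excursion $i$. Consequently
$$p_{j+1}\ge d_{j+1}+2\sigma_j .$$
As $Z(p_{j+1})=0$, the Lipschitz property gives $\bar v(p_{j+1}+d_j)=d_j$. For large $j$ we conclude that $Kd_j\ge d_{j+1}+2\sigma_j+d_j$, that is,
$$\sigma_{j+1}\le(K-2)\sigma_j-(K-1)\sigma_{j-1}.$$
The positive ratios $q_j=\sigma_{j+1}/\sigma_j$ then satisfy
$$q_j\le K-2-\frac{K-1}{q_{j-1}}\le q_{j-1}-\big\{2\sqrt{K-1}-(K-2)\big\}.$$
The term in braces is positive for $2<K<4+2\sqrt2$. So $q_j\to-\infty$, a contradiction. ■

**Proof of Theorem 5.** i) Let $N\ge n^2$, and take $c=t_n$ in $b_N$. For $y\le t_N$,
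$$D(y,t_n)\le\xi(t_n)+(y-t_n)_+\bar G(y)^{-1/2}.$$
By (A.1) and $S(t_n)\ge1/n$, we have $\xi(t_n)\le\sqrt n\,\|\xi(V_n)\|_2$. Also $1/\bar G(y)\le NS(y)$ and $(y-t_n)_+S(y)\le I_n$, so that
$$E\frac{(V_N-t_n)_+^2}{\bar G(V_N)}\le NI_n\,E(V-t_n)_+=NI_n^2 .$$
Since $I_N\le I_n$, it follows that
$$b_N\le2a_n\qquad(N\ge n^2).\tag{A.6}$$
Theorems 2 and 3 now give i).

ii) Let $c$ maximize $\rho$ on $[0,t_n]$, and let $s\le t_n$. Every $u$ between $s$ and $c$ satisfies $\rho(s)\le e^{v_n}\rho(u)$. Cut the interval between $s$ and $c$ into at most $1+\log n$ pieces, on each of which $\log(S\bar G)$ varies by at most one. For such a piece $[u_1,u_2]$, (A.1) gives
$$(u_2-u_1)^2\rho(u_1)\le e\,S(u_2)\xi(u_2)^2\le e\,\|\xi(V_n)\|_2^2 .$$
Adding the lengths of the pieces, we get
$$(s-c)^2\rho(s)\le B:=e^{1+v_n}(1+\log n)^2\|\xi(V_n)\|_2^2 .$$
Thus $D(y,c)^2\le B/S(y)$ for $y\le t_n$. Since $E[1/S(V_n)]=1-\log S(t_n)\le1+\log n$, we obtain
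$$b_n\le2(1+\log n)^{3/2}e^{v_n/2}a_n .$$

iii) The first claim follows from (A.6) with $n=\lfloor\sqrt N\rfloor$. For the second, both $-\log S$ and $-\log\bar G$ are nondecreasing. Hence $\log\rho$ is a 1-Lipschitz function $r$ of $w=-\log(S\bar G)$, and $v_n=v(\log n)$. Since $v$ is nondecreasing, Lemma A.3 also holds along $w=\log n$. By ii), the lower limit in question is at most
$$-\frac12+\frac1{2(4+2\sqrt2)}=-\frac{2+\sqrt2}8 .\qquad\blacksquare$$

**Proof of Theorem 6.** *Construction.* Let $d_1\ge1$ and $d_{j+1}\ge2d_j$. Put $\sigma_0=1$, $\sigma_j=\sigma_{j-1}+d_j$ and $\ell_j=e^{d_j/2}/j$. On $[0,y_0]$, let $S=1$ and let $\bar G$ fall linearly from 1 to $e^{-\sigma_0}$. Stage $j\ge1$ consists of three consecutive intervals.

1. On an interval of length $e^{-2\sigma_j}$, $S$ falls linearly to $e^{-\sigma_j}$ and $\bar G$ is constant.
2. On an interval of length $\ell_j$, both functions are constant.
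3. On an interval of length $e^{-2\sigma_j}$, $\bar G$ falls linearly to $e^{-\sigma_j}$ and $S$ is constant.

Stage $j$ ends at a point $z_j$ with $\ell_j\le z_j=O(\ell_j)$. On the middle interval, $L\le z_je^{\sigma_{j-1}}$, so this interval contributes at most $z_j\ell_je^{-d_j}=O(j^{-2})$ to $\int LS\,dt$. On the other two, $L\le z_je^{\sigma_j}$, so they contribute $O(\ell_je^{-\sigma_j})=O(e^{-\sigma_j/2})$. Hence (4.1) holds. Since $L(t)\ge t$, Assumption 2 holds too. Corollary 4 gives the statement about $\hat\theta_L$.

*A lower bound for $b_n$.* Apply (A.1) at $0$ and at any $s\le t_n$. Since $\max(|c|,|s-c|)\ge s/2$,
$$nb_n^2\ge\tfrac14s^2\min\{1,\rho(s)\}.$$
If $\log n\ge2\sigma_j$, we may take $s=z_j$, where $\rho=1$. This gives
$$nb_n^2\ge\frac{e^{d_j}}{4j^2}.\tag{A.7}$$
If $\sigma_j+\sigma_{j+1}<\log n\le2\sigma_{j+1}$, then $t_n$ lies in the last interval of stage $j+1$. There $t_n\ge\ell_{j+1}$ and $\rho(t_n)=ne^{-2\sigma_{j+1}}\le1$. Taking $s=t_n$ gives
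$$nb_n^2\ge\frac{n\,e^{-\sigma_j-\sigma_{j+1}}}{4(j+1)^2}.\tag{A.8}$$

i) Choose the $\sigma_j$ successively so large that $n_j=e^{2\sigma_j}$ is an integer and $\varepsilon_{n_j}\le e^{-\sigma_{j-1}/2}/j^2$. By (A.7),
$$b_{n_j}\ge\frac{e^{-\sigma_{j-1}/2}}{2j}\,n_j^{-1/4}\ge\frac j2\,\varepsilon_{n_j}n_j^{-1/4}.$$

ii) Take $d_j=q^j$ with $q=1+\sqrt2$. Then $\sigma_j\le qd_j/(q-1)$, and so
$$\sigma_j+\sigma_{j+1}+d_j\le\Big(\frac{2q}{q-1}+q+1\Big)d_j=(4+2\sqrt2)\,d_j .$$
It follows that $\max(d_j,\ w-\sigma_j-\sigma_{j+1})\ge w/(4+2\sqrt2)$ for every $w>0$. For $2\sigma_j\le\log n\le2\sigma_{j+1}$, (A.7) and (A.8) therefore yield
$$nb_n^2\ge\frac{n^{1/(4+2\sqrt2)}}{4(j+1)^2},\qquad\text{where } j=O(\log\log n).$$

In both cases, Theorem 2 completes the proof. ■
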